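\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sk}{\mathsf S}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\allowdisplaybreaks
\title{Second-Order Efficiency of the Conformal Lasso\\ in Gaussian Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Full conformal prediction turns the Lasso into a prediction set with
distribution-free coverage, and a homotopy algorithm computes this set exactly.
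We determine its length in the linear model with Gaussian covariates and Gaussian
noise, in two regimes. In the first, the dimension is at most proportional to the
sample size $n$, the covariance is well conditioned, the signal-to-noise ratio is
bounded, and the penalty is at least of order $\sqrt n$. In the second, the
dimension may be much larger and the fit is sparse with bounded prediction error.
Inside a wide search window, the expected length is within $O(1/n)$ of that of an
oracle interval that knows the prediction error of the Lasso. This order cannot be
improved. With high probability the set in the window is an interval, and its
half-length is, up to $O(\log n/\sqrt n)$, the training residual quantile divided by
$1-\hat s/n$, where $\hat s$ is the number of selected variables. We also treat
arbitrary covariates and convex penalties, with independent symmetric noise having
a positive Lipschitz density. There the excess length in a window of half-width $T$
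is at most of order $T(R+1/n)$, where $R$ is the in-sample risk.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Conformal prediction \citep{VGS05} attaches a prediction set to a regression
estimator. The set has the nominal coverage whenever the data are exchangeable.
There are two main versions. Split conformal prediction fits the estimator on one
part of the sample and ranks the residuals on the other. Full conformal prediction
uses every observation for both tasks, and refits the estimator for each candidate
value of the new response.

For the Lasso, \citet{Lei19} showed that the refitted solution is piecewise linear
in the candidate value, which gives an exact algorithm for the full conformal set.
Splitting remains cheaper, so the case for the full version rests on its being
shorter. That paper supports this by simulation. It also describes informally a
trade-off that governs the length. Light regularization makes the training residuals
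small, but it also lets the fit follow the candidate value, so that distant
candidates are hard to reject.

Existing theory does not say how long the set is in high dimensions.
\citet{BV14} showed, for ridge regression in fixed dimension, that the conformal and
Bayesian end points differ by $O_P(n^{-1/2})$. \citet{LGRTW18} compared the full
conformal set with an oracle interval under a perturb-one sensitivity assumption.
For the Lasso they verified this assumption through exact support recovery, which
rules out changes of the active set along the homotopy. \citet{GC25} described the
conformal residuals to first order when the dimension $p$ is proportional to $n$,
for smooth losses with a ridge penalty, and conjectured the same behavior for the
Lasso. \citet{CZ24} proposed a message passing approximation to the set.
\citet{Amann25} showed, under stability and regularity conditions, that the residual
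quantile need not be recomputed for each candidate value.

First-order results cannot show an advantage over splitting. A split that holds out
$m$ observations, with $1\ll m\ll n$, typically has the same limiting length. The
comparison is decided by the next term.

In this paper we find the expected length of the Lasso conformal set up to $O(1/n)$
in the Gaussian linear model. Let $\tau_n^2$ be the mean squared prediction error of
the Lasso given the training data, and let $z$ be the $1-\alpha/2$ standard normal
quantile. Theorem~\ref{thm:main} states that
\[
 \E\,(\text{length})=2z\,\E\tau_n+O(1/n).
\]
Length is measured in a search window around the point prediction. The theorem
covers $p=O(n)$ with a well-conditioned covariance, bounded signal-to-noise ratio and
any penalty of order at least $\sqrt n$. There the Lasso may be inconsistent and may
select more than $n/2$ variables. It also covers much larger $p$ when the fit is
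sparse with bounded error. A remainder of order $1/n$ is present even when the
regression function is known, so using the same data for fitting and ranking adds
nothing to its order.

The analysis has three further consequences.
\begin{enumerate}
\item Under the same assumptions, the set in the window is an interval with high
probability. Its half-length is close to $\hat q/(1-\hat s/n)$, where $\hat q$ is the
quantile of the absolute training residuals and $\hat s$ is the number of selected
variables. This is a formula for the accuracy-stability trade-off.
\item In the same model, a split with $m$ held-out observations exceeds the oracle
length for the other $n-m$ observations by at least order $1/m$. To reach a remainder
of order $1/n$ it must withhold a fixed fraction of the data from the fit.
\item For any covariate distribution and any convex penalty, with independent
symmetric noise of positive Lipschitz density, the in-sample risk alone bounds the
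excess length in a window (Theorem~\ref{thm:general}). No sensitivity assumption is
needed.
\end{enumerate}

The main idea is to avoid following the homotopy. Expected length is an
importance-weighted coverage probability. By rotation invariance, this probability
is determined by the norm of the noise vector and its angle with the residual
vector. We evaluate the angle by Gaussian integration by parts.

That last step builds on the literature on Lasso risk estimation. The first-order
relation between training error, $\hat s$ and prediction error is known
\citep{BEM13,MM21,Bellec23}. Our use of Stein identities with a Lipschitz extension
follows \citet{BZ21} and \citet{Bellec23}. For strongly convex penalties,
\citet{Bellec26} relates fitted and leave-one-out residuals at the observed response
in a similar way. The use of nearly active variables in Lemma~\ref{lem:omega} goes
back to \citet{BM12} and \citet{MM21}.

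Section~\ref{sec:background} fixes notation and collects tools.
Section~\ref{sec:main} states and proves the results.
Section~\ref{sec:discussion} discusses their limits.

\section{Background}
\label{sec:background}

\subsection{The Lasso conformal set}

Let $(x_i,y_i)\in\R^p\times\R$, $1\le i\le N=n+1$, be independent and identically
distributed. The first $n$ pairs are the training data, and $y_N$ is to be predicted.
For a fixed $\lambda>0$, the Lasso on $m$ observations minimizes
\[
 \frac12\sum_{i=1}^m(y_i-x_i'\beta)^2+\lambda\|\beta\|_1 .
\]
Let $\hat\beta$ be the solution for $m=n$. Write $\hat s$ for the size of its support
and $r^0\in\R^n$ for its residual vector.

Let $r(t)\in\R^N$ be the residual vector of the Lasso on $N$ observations when $y_N$
is replaced by $x_N'\hat\beta+t$. Fix $\alpha\in(0,1)$, put
$k=\lceil N(1-\alpha)\rceil$, and take $n$ large enough that $k\le n$. Let $Q(t)$ be
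the $k$th smallest of $|r_1(t)|,\dots,|r_n(t)|$, and let $\hat q=Q(0)$. The conformal
set and its restriction to a search window are
\[
 \hat C=\{x_N'\hat\beta+t:\ |r_N(t)|\le Q(t)\},\qquad
 \hat C_T=\hat C\cap[x_N'\hat\beta-T,\ x_N'\hat\beta+T].
\]
Exchangeability gives $\PP(y_N\in\hat C)\ge1-\alpha$. We write $|\hat C_T|$ for
Lebesgue measure.

The next lemma lists what we use about the homotopy. Parts (b) and (c) are the basis
of the algorithm of \citet{Lei19}.

\begin{lemma}\label{lem:homotopy}
Fix the covariates.
\begin{enumerate}
\item[(a)] The fitted vector and the residual vector are $1$-Lipschitz functions of
the response vector, and their $i$th coordinates are nondecreasing in $y_i$. This
holds for any convex penalty for which the minimum is attained.
\item[(b)] At $t=0$ the vector $\hat\beta$ solves the augmented problem, so
$r(0)=(r^0,0)$.
\item[(c)] The path $r(t)$ is piecewise linear with finitely many pieces.
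\end{enumerate}
\end{lemma}

\begin{proof}
Let a change $\Delta y$ in the responses cause changes $\Delta f$ and $\Delta r$ in
the fit and the residuals. Monotonicity of subgradients gives
$\Delta f'\Delta r\ge0$. Since $\Delta f+\Delta r=\Delta y$, we get
$\|\Delta f\|^2\le\Delta f'\Delta y$ and $\|\Delta r\|^2\le\Delta r'\Delta y$, which
prove (a). For (b), $\hat\beta$ minimizes both the training objective and the added
term. For (c), the residual is the projection of the response vector onto the
polyhedron $\{u:\|X'u\|_\infty\le\lambda\}$, where $X$ has rows $x_1',\dots,x_N'$
\citep{TT12}.
\end{proof}

\subsection{Gaussian tools}

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius
norm. The standard normal density is $\phi$.

Let $G$ be a standard Gaussian vector in $\R^m$ and let $F:\R^m\to\R^m$ be
$\ell$-Lipschitz. Put $\Sk(F)=G'F(G)-\operatorname{div}F(G)$. Stein's first- and
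second-order identities \citep[see][]{BZ21} are
\begin{equation}\label{eq:stein}
 \E[G_j\Sk(F)]=\E F_j,\qquad
 \E\,\Sk(F)^2=\E\|F\|^2+\E\tr\{(\nabla F)^2\}.
\end{equation}
A tail bound comes from the change of variables of \citet{Ramer74}.

\begin{lemma}\label{lem:tail}
If $x>0$ and $v\ge2\ell\sqrt x$, then
\[
 \PP\left\{|\Sk(F)|>2v\sqrt x,\ \ \|F\|^2+\|\nabla F\|_F^2\le v^2\right\}\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
For $|\nu|\le1/(2\ell)$ the map $g\mapsto g+\nu F(g)$ is a bi-Lipschitz bijection.
Therefore
\[
 \E\left[\det(I+\nu\nabla F)\exp\{-\nu G'F-\nu^2\|F\|^2/2\}\right]=1 .
\]
If $\|B\|\le1/2$, the power series of the logarithm gives
$\log\det(I+B)\ge\tr B-\|B\|_F^2$. Hence
$\E\exp\{-\nu\Sk(F)-\nu^2(\|F\|^2+\|\nabla F\|_F^2)\}\le1$. Apply Markov's inequality
with $\nu=\pm\sqrt x/v$.
\end{proof}

For $m\le N$, the smallest singular value of an $N\times m$ standard Gaussian matrix
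is below $\kappa\sqrt N$ with probability at most $\{eN\kappa/(N-m+1)\}^{N-m+1}$
\citep{CD05,HMT11}. Suppose that the rows of $X$ are $\mathcal N(0,\Sigma)$, that
$m/N$ is bounded away from $1$, and that $\log\binom pm=O(N)$. A union bound shows
that for every $C_1$ there is a $\kappa>0$ such that, with probability at least
$1-e^{-C_1N}$,
\begin{equation}\label{eq:sparse}
 \|X\beta\|\ge\kappa\sqrt N\,\|\Sigma^{1/2}\beta\|
 \quad\text{for all $\beta$ with at most $m$ nonzero entries.}
\end{equation}
We call $m$ the order of this bound. An order larger than $p$ is read as $p$.

\section{The length of the Lasso conformal set}
\label{sec:main}

\subsection{The main result}

Until Section~\ref{sec:general} we assume
\begin{equation}\label{eq:model}
 y_i=x_i'\beta^*+\eps_i,\qquad x_i\sim\mathcal N(0,\Sigma),\qquad
 \eps_i\sim\mathcal N(0,\sigma^2),
\end{equation}
with $\eps_i$ independent of $x_i$, $\Sigma$ positive definite and $\sigma>0$. If
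$\hat\beta_m$ is the Lasso on $m$ observations, put
\[
 \tau_m^2=\sigma^2+\|\Sigma^{1/2}(\hat\beta_m-\beta^*)\|^2 .
\]
The oracle interval $x_N'\hat\beta\pm z\tau_n$ has coverage exactly $1-\alpha$ given
the training data.

Fix $K\ge1$. We work under either of two conditions.
\begin{itemize}
\item[(A)] We have $p\le Kn$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$,
$\|\beta^*\|\le K\sigma$, and $\lambda\ge\sigma\sqrt n/K$.
\item[(B)] There is an integer $1\le s\le\min(p,n/3)$ with $s\log(ep/s)\le Kn$ such
that, for $m=n$ and $m=n+1$,
\[
 \PP\{\|\hat\beta_m\|_0\le s,\ \tau_m\le K\sigma\}\ge1-K(n+p)^{-10}.
\]
In addition, $\E\tau_n^2\le K^2\sigma^2$.
\end{itemize}
Condition (A) involves no sparsity. Condition (B) restricts $\Sigma$, $\beta^*$ and
$\lambda$ only through the fit. Bounds of this kind are the usual conclusions of
sparse Lasso theory \citep{BRT09,BC13}.

\begin{theorem}\label{thm:main}
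Assume \eqref{eq:model} and either (A) or (B). There are positive constants
$c,C,n_0$, depending only on $K$ and $\alpha$, such that the following hold for
$n\ge n_0$ and $\sigma\log n\le T\le\sigma n^{1/3}$.
\begin{enumerate}
\item[(i)] The expected length satisfies
\[
 \left|\,\E|\hat C_T|-2z\,\E\tau_n\right|\le\frac{C\sigma}{n}.
\]
\item[(ii)] With probability at least $1-Cn^{-c}$, the set $\hat C_T$ is an interval
$[x_N'\hat\beta-t_-,\ x_N'\hat\beta+t_+]$, and the four numbers
\[
 t_-,\qquad t_+,\qquad \frac{\hat q}{1-\hat s/n},\qquad z\tau_n
\]
differ from one another by at most $C\sigma\log n/\sqrt n$.
\end{enumerate}
\end{theorem}

We comment on the statement first.

\begin{remark}[Sharpness and sample splitting]\label{rem:split}
Let $M_m$ be the $\lceil(m+1)(1-\alpha)\rceil$th smallest of $m$ independent absolute
standard normal variables, with $M_m=\infty$ if the index exceeds $m$. Then
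\[
 \E M_m\ge z+c/m .
\]
Indeed, in the finite case $M_m=\psi(B)$, where $\psi$ is the half-normal quantile
function and $B$ is a beta variable with mean at least $1-\alpha$ and variance at
least $c/m$. The increasing convex function $\psi(u)$ exceeds its tangent at
$1-\alpha$ by at least $c(u-1+\alpha)^2$, and the bound follows.

If $\beta^*=0$ and $\lambda\to\infty$, then $\E\tau_n\to\sigma$ and
$\E|\hat C_T|\to2\E\min(\sigma M_n,T)$. So the order $1/n$ in (i) is attained under (A).

A split with $m$ held-out observations has expected length
$2\,\E M_m\,\E\tau_{n-m}\ge2(z+c/m)\E\tau_{n-m}$. Suppose the learning curve satisfies
$\E\tau_{n-m}\ge\E\tau_n+c\sigma m/n$ for all $m$. Then every split exceeds the
oracle length by at least $c\sigma/\sqrt n$, against $C\sigma/n$ for the full version.
\end{remark}

\begin{remark}[The accuracy-stability trade-off]
In (ii), $\hat q$ measures accuracy. The factor $1-\hat s/n$ measures stability,
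because the proof identifies it with the effective slope of $r_N(t)$. Their ratio is
close to $z\tau_n$. Consider any set of tuning parameters satisfying (A) or (B) with
a common $K$. By (i), a value that minimizes the expected length also minimizes
$\E\tau_n$ up to $O(\sigma/n)$, and conversely. So in this model, balancing accuracy
against stability is the same problem as balancing bias against variance.
\end{remark}

\begin{remark}[Coverage given the training data]
By (ii), $y_N$ falls in the symmetric difference of $\hat C$ and the oracle interval
with probability tending to zero. Hence the coverage of $\hat C$ given the training
data converges in probability to $1-\alpha$. This confirms, for Gaussian covariates
and noise, the coverage conjectured for the Lasso by \citet[Section 5.1]{GC25}.
\end{remark}

\begin{remark}[A window is necessary]
Take $p=n$ and let $u$ be a unit vector with $X'u=0$. Up to sign, $u$ is uniform on
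the sphere. The constraint $\|X'r(t)\|_\infty\le\lambda$ bounds the component of
$r(t)$ orthogonal to $u$, so $r(t)/t\to u_Nu$ as $|t|\to\infty$. Thus $\hat C$ contains
two half-lines with probability $k/N$, for every $\lambda$.
\end{remark}

\subsection{A regular event for the augmented problem}

By rescaling we take $\sigma=1$. The constants $c,C$ depend only on $K$ and $\alpha$
and may change from line to line, and $n$ is large. We use the following notation.
\begin{itemize}
\item $W$ is the $N\times(p+1)$ standard Gaussian matrix with rows
$w_i=(\Sigma^{-1/2}x_i,\eps_i)$. It determines $X$, $\eps$ and $y$. The columns of $X$
are $X_j$.
\item $\theta=(\Sigma^{1/2}(\beta^*-\hat\beta_N),1)$. Thus $\tau_N=\|\theta\|$, and the
residual vector is $r=W\theta$. The support of $\hat\beta_N$ is $J$.
\item $\theta^0$ is the corresponding vector for $\hat\beta$, so $\tau_n=\|\theta^0\|$.
\item $\eps^0=x_N'(\hat\beta-\beta^*)$ and $t_*=\eps_N-\eps^0=w_N'\theta^0$. Thus
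$r=r(t_*)$. Given the training data, $\eps^0$ and $t_*$ are centered normal with
variance at most $\tau_n^2$.
\item $W^0$ is $W$ with $\eps_N$ replaced by $\eps^0$. It corresponds to $t=0$, and
$\|W-W^0\|_F=|t_*|$.
\end{itemize}
The objective depends on $W$ only through $W'W$. Replacing $W$ by $OW$, with $O$
orthogonal, therefore leaves $\theta$ unchanged and sends $(r,\eps)$ to $(Or,O\eps)$.
We call a set \emph{invariant} if it is preserved by all these maps.

Almost surely the columns of $X$ are in general position. In that case the solution
is unique for every response vector and $X_J$ has full column rank \citep{Tib13}.
If $j\notin J$, then $r$ equals the residual $r^{(j)}$ of the Lasso without column
$j$. Given $y$ and the other columns, $r^{(j)}$ is fixed and $X_j$ has a density. So
almost surely $|X_j'r|<\lambda$ for all $j\notin J$, and the support and signs are
constant near $W$.

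Let the columns of $V$ be an orthonormal basis of $\Sigma^{1/2}\R^J\times\{0\}$, and put
\[
 A=V(V'W'WV)^{-1}V',\qquad H=WAW',\qquad\gamma=\tr A,
\]
with $A=0$ if $J$ is empty. The matrix $H$ is the projection onto the span of $X_J$.
The optimality condition says that $V'W'W\theta$ is locally constant.
Differentiating it gives, almost everywhere,
\begin{equation}\label{eq:jacobian}
 \frac{\partial\theta}{\partial w_i}=-A(r_iI+w_i\theta'),\qquad
 \frac{\partial r}{\partial\eps}=I-H .
\end{equation}

\begin{lemma}\label{lem:omega}
Under (A) or (B) we have $\E\tau_n^2\le C$, and there is an invariant Borel set
$\Omega$ with
\[
 \PP(W\in\Omega,\ W^0\in\Omega)\ge1-C(n+p)^{-10}
\]
and the following properties. On $\Omega$ the columns of $X$ are in general position
and
\begin{equation}\label{eq:bounds}
 \|\theta\|\le C,\qquad\|r\|+\|\eps\|\le C\sqrt N,\qquad|J|\le(1-c)N,\qquad\|A\|\le C/N .
\end{equation}
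For any two matrices $W,\check W\in\Omega$,
\begin{equation}\label{eq:lip}
 \sqrt N\|\theta-\check\theta\|+\|r-\check r\|\le C\|W-\check W\|_F .
\end{equation}
\end{lemma}

\begin{proof}
Put $d=\theta-\check\theta$ and $\Delta=W-\check W$, so that
$r-\check r=Wd+\Delta\check\theta$. Monotonicity of subgradients gives
$d'(W'r-\check W'\check r)\le0$. The left side equals
$\|Wd\|^2+(Wd)'\Delta\check\theta+\check r'\Delta d$. When the first two bounds in
\eqref{eq:bounds} hold for both matrices, it follows that
\begin{equation}\label{eq:twopoint}
 \|Wd\|^2\le C\|\Delta\|\left(\|Wd\|+\sqrt N\|d\|\right).
\end{equation}
If in addition $X$ satisfies \eqref{eq:sparse} with order $|J\cup\check J|$, then
$\sqrt N\|d\|\le C\|Wd\|$, and \eqref{eq:lip} follows. The bound on $\|A\|$ follows
from \eqref{eq:sparse} with order $|J|$.

\emph{Condition (B).} Define $\Omega$ by general position, \eqref{eq:sparse} with
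order $2s$, $|J|\le s$, $\|\theta\|\le K$ and $\|r\|+\|\eps\|\le C\sqrt N$. Only its
probability remains to be checked. If $\beta$ has at most $s$ nonzero entries, then
$\beta^*-\beta$ lies in one of at most $e^{Kn}$ fixed subspaces of dimension at most
$s+1$. A union bound on Gaussian operator norms gives
$\|X(\beta^*-\beta)\|\le C\sqrt N\|\Sigma^{1/2}(\beta^*-\beta)\|$ for all such $\beta$.
Gaussian tails bound $\|\eps\|$ by $C\sqrt N$, and also $|\eps^0|$ when $\tau_n\le K$.
Since $\log p\le Kn$, the constants can be chosen so that each of these bounds, and
\eqref{eq:sparse}, fails with probability at most $(n+p)^{-10}$. Condition (B) with
$m=N$ now handles $W$, and with $m=n$ it handles $W^0$.

\emph{Condition (A).} Define $\Omega_0$ by general position, $\|W\|\le C\sqrt N$, and
\eqref{eq:sparse} with order $\lceil N/2\rceil$. We choose this $C$ so that
$\|W\|\le(C-1)\sqrt N$ outside an event of probability $e^{-N}$.

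Comparison with $\beta=0$ shows that $\|r\|\le C\sqrt N$ and
$\|\hat\beta_N\|_1\le C\sqrt N$ on $\Omega_0$. Let $\beta^\circ$ retain the
$\lceil N/2\rceil$ largest entries of $\hat\beta_N$ in absolute value. Then
$\|\hat\beta_N-\beta^\circ\|\le\|\hat\beta_N\|_1/\sqrt{N/2}\le C$. Hence
$\|X\beta^\circ\|\le C\sqrt N$, and \eqref{eq:sparse} gives $\|\beta^\circ\|\le C$. So
$\|\theta\|\le C$ on $\Omega_0$. The same argument with $n$ rows gives
$\PP(\tau_n>C)\le Ce^{-cn}$. Since always $\tau_n\le C(1+\|y\|^2/\lambda)$, we also get
$\E\tau_n^2\le C$. The rest has three steps.

\emph{Step 1: $\E|J|\le(1-c)N$.} As $|J|\le N$, we may assume $\PP(|J|>N/2)>1/2$. On
$\Omega_0\cap\{|J|>N/2\}$ we have $\|r\|\ge\lambda|J|^{1/2}/\|X\|\ge c\sqrt N$. The
direction of $r$ is uniform and independent of its norm, so $\PP(|r_N|\ge c)\ge1/4$.
Choose a constant $L$ with $\PP\{\max(|\eps_N|,|\eps^0|)>L\}\le1/8$. As a function of
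$\eps_N$, the residual $r_N$ is nondecreasing and vanishes at $\eps^0$. With
probability at least $1/8$ it therefore increases by at least $c$ over $[-L,L]$. By
exchangeability and \eqref{eq:jacobian},
\[
 1-\frac{\E|J|}{N}=\E\frac{\partial r_N}{\partial\eps_N}\ge\frac{c\,\phi(L)}8 .
\]

\emph{Step 2: nearly active variables.} For $0<\delta\le1/2$ let
$J_\delta=\{j:|X_j'r|\ge(1-\delta)\lambda\}$. On $\Omega_0$, the inequality
$|J_\delta|>N/2$ implies $\|r\|\ge c_1\lambda$ for a constant $c_1>0$. Given $y$ and the
other columns, the entries of $X_j$ are independent normal variables with variance
$\{(\Sigma^{-1})_{jj}+\beta_j^{*2}\}^{-1}\ge c$. Thus $X_j'r^{(j)}$ is conditionally
normal with standard deviation at least $c\|r^{(j)}\|$, and
\[
 \PP(j\in J_\delta\setminus J,\ \|r\|\ge c_1\lambda)\le C\delta .
\]
Since $p\le Kn$, Step 1 shows that for a small constant $\delta$,
\[
 \E\left[\,|J|+|J_\delta\setminus J|\,\one\{\|r\|\ge c_1\lambda\}\right]\le(1-c)N .
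\]
By Markov's inequality there is a $c_2\in(0,1/2)$ such that the invariant set
$\mathcal A=\{W\in\Omega_0:|J_\delta|\le(1-c_2)N\}$ has probability at least $c$.

\emph{Step 3: enlarging $\mathcal A$.} Let $\check W\in\mathcal A$ and $W\in\Omega_0$
satisfy $\|\Delta\|_F\le2\eta\sqrt N$, with $\eta\le1$. By \eqref{eq:twopoint},
$\|r-\check r\|^2\le C\eta N$, and hence $\|X'r-\check X'\check r\|^2\le C\eta N^2$.
Each $j\in J\setminus\check J_\delta$ contributes at least $\delta^2\lambda^2$ to this
squared norm. So for a small constant $\eta$,
\begin{equation}\label{eq:newactive}
 |J\setminus\check J_\delta|\le c_2N/4 .
\end{equation}

Let $\Omega$ consist of the $W\in\Omega_0$ that are at Frobenius distance less than
$\eta\sqrt N$ from $\mathcal A$ and satisfy \eqref{eq:sparse} with order
$\lfloor(1-c_2/2)N\rfloor$. Then \eqref{eq:bounds} holds. Two members of $\Omega$ at
distance at most $\eta\sqrt N$ are both within $2\eta\sqrt N$ of one member of
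$\mathcal A$. By \eqref{eq:newactive}, the union of their supports has size at most
$(1-c_2/2)N$, which gives \eqref{eq:lip}. For two members that are farther apart,
\eqref{eq:lip} follows from \eqref{eq:bounds}.

Finally, $\PP(\mathcal A)\ge c$ and Gaussian concentration put $W$ within
$\eta\sqrt N/3$ of $\mathcal A$ outside an event of probability $Ce^{-cn}$. Outside
another such event, $|t_*|\le\eta\sqrt N/3$. Hence both $W$ and $W^0$ lie in $\Omega$
with probability at least $1-Ce^{-cn}$.
\end{proof}

\subsection{An identity between accuracy and stability}

Define
\[
 a=\frac{\|r\|^2}N,\qquad b=\frac{\eps'r}N,\qquad h=\frac{\|\eps\|^2}N .
\]
Here $a$ is the training error, and $b$ will turn out to approximate the slope of
$r_N(t)$.

A bar denotes expectation given $W\in\Omega$. Call a random variable $\xi$
\emph{concentrated} if $|\xi|\le C$ on $\Omega$ and
\[
 \PP\left(|\xi-\bar\xi|>C\sqrt{x/n},\ W\in\Omega\right)\le2e^{-x}\qquad(x\ge1).
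\]
It is enough to check this with any constant in place of $\bar\xi$. Suppose $\xi$ is
a vector of a fixed number of concentrated variables, $g(\xi)$ is bounded on $\Omega$,
and $g$ has bounded first and second derivatives in a fixed neighborhood of $\bar\xi$.
Then Taylor's formula gives
\begin{equation}\label{eq:delta}
 \E[g(\xi)\mid W\in\Omega]=g(\bar\xi)+O(1/n).
\end{equation}

\begin{lemma}\label{lem:identity}
The variables $a,b,h,\tau_N,\gamma$ are concentrated, and $\bar a,\bar b\ge c$. Moreover,
\begin{equation}\label{eq:identity}
 (1+\bar\gamma)\bar b=1+O(1/n),\qquad
 \frac{\sqrt{\bar a}}{\bar b}=\bar\tau_N+O(1/n),\qquad
 \bar\tau_N=\E\tau_n+O(1/n).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:omega}, each of $a,b,h,\tau_N$ is bounded and
$C/\sqrt N$-Lipschitz on $\Omega$. Extend it to all matrices with the same Lipschitz
constant. Gaussian concentration shows that it is concentrated.

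\emph{The first two identities.} Extend the first $p$ coordinates of $\theta$ from
$\Omega$ by Kirszbraun's theorem, project onto a ball of radius $C$, and keep the last
coordinate equal to $1$. The resulting map $\tilde\theta$ is bounded and
$C/\sqrt N$-Lipschitz. It agrees with $\theta$ on $\Omega$, and so does its derivative
almost everywhere on $\Omega$.

Let $S_i$ be $\Sk$ applied to $\tilde\theta$ as a function of $w_i$. By
\eqref{eq:jacobian}, almost everywhere on $\Omega$,
\begin{equation}\label{eq:S}
 S=(1+\gamma)r+WA\theta .
\end{equation}
The matrix $A$ has rank at most $N$ and satisfies $AW'WA=A$. So on $\Omega$ we have
$\|WA\|_F^2=\gamma\le C$, $\|WA\|^2=\|A\|\le C/N$ and $\|A\|_F^2\le C/N$. In particular,
\begin{equation}\label{eq:small}
 \|WA\theta\|\le\frac C{\sqrt N},\qquad
 \sum_{i=1}^N\left\|\frac{\partial\theta}{\partial w_i}\right\|_F^2
 \le2\|r\|^2\|A\|_F^2+2\gamma\|\theta\|^2\le C .
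\end{equation}

Off $\Omega$ we use the crude bounds $|S_i|\le C(\|w_i\|+p)$ and
$\|\nabla\tilde\theta\|_F^2\le Cp$. Since $\PP(W\notin\Omega)\le C(n+p)^{-10}$, the
Cauchy--Schwarz inequality shows that the complement of $\Omega$ contributes $O(1)$ to
each of $\E\|S\|^2$, $\E\,\eps'S$ and $\E\|\nabla\tilde\theta\|_F^2$.

Summing \eqref{eq:stein} over the rows gives $\E\,\eps'S=N$ and
$\E\|S\|^2=N\E\|\tilde\theta\|^2+O(1)$. With \eqref{eq:S} and \eqref{eq:small}, these
become
\begin{equation}\label{eq:means}
 \overline{(1+\gamma)b}=1+O(1/n),\qquad
 \overline{(1+\gamma)^2a}=\overline{\tau_N^2}+O(1/n).
\end{equation}

To show that $\gamma$ is concentrated, let $\tilde\eps$ be the projection of $\eps$
onto a ball of radius $C\sqrt N$ whose interior contains the values taken on $\Omega$.
The matrix field $F(W)=\tilde\eps\,\tilde\theta'$ is $C$-Lipschitz. On $\Omega$,
\eqref{eq:small} gives $\|F\|_F^2+\|\nabla F\|_F^2\le CN$, and
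\[
 \Sk(F)=\eps'S-N=N\{(1+\gamma)b-1\}+O(1).
\]
Apply Lemma~\ref{lem:tail} with $v=C\sqrt N$ and $x\le N$, and use boundedness for
$x>N$. This shows that $(1+\gamma)b$ is concentrated around $1$. Since
$0\le\gamma\le C$, we get $\bar b\ge c$. The decomposition
\[
 (1+\gamma)\bar b-1=(1+\gamma)(\bar b-b)+\{(1+\gamma)b-1\}
\]
then shows that $\gamma$ is concentrated. Applying \eqref{eq:delta} to
\eqref{eq:means} yields $(1+\bar\gamma)\bar b=1+O(1/n)$ and
$(1+\bar\gamma)^2\bar a=\bar\tau_N^2+O(1/n)$. As $\bar\tau_N\ge1$, the first two
identities and the bound $\bar a\ge c$ follow.

\emph{The third identity.} Define
\[
 \tilde\tau(W)=\inf_{\check W\in\Omega}
 \left\{\|\check\theta\|+C\|W-\check W\|_F/\sqrt N\right\}.
\]
This function extends $\tau_N$ from $\Omega$ and is unchanged by $W\mapsto OW$. Its
gradient in $\eps$ is therefore spherically distributed, with norm at most
$C/\sqrt N$. Hence $\zeta=N\,\partial\tilde\tau/\partial\eps_N$ satisfies
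$\E e^{c\zeta^2}\le2$.

For an integer $j\ge1$, let $\E_j$ denote expectation when $\eps_N$ is instead uniform
on $[-j,j]$. The likelihood ratio is at most $2e^{j^2/2}$, so Jensen's inequality
gives $c\,\E_j\zeta^2\le\log\E_je^{c\zeta^2}\le Cj^2$. Consequently
\[
 \E\Big(\int_{-j}^j|\zeta|\,d\eps_N\Big)^2\le Cj^4 .
\]

On the event $\mathcal E=\{W,W^0\in\Omega\}$ we have
$\tau_N-\tau_n=\tilde\tau(W)-\tilde\tau(W^0)$. If $\max(|\eps_N|,|\eps^0|)$ lies in
$[j-1,j)$, this difference is at most $N^{-1}\int_{-j}^j|\zeta|\,d\eps_N$ in absolute
value. That case occurs within $\mathcal E$ with probability at most $Ce^{-cj^2}$. By
the Cauchy--Schwarz inequality,
\[
 \E\left[|\tau_N-\tau_n|\,\one_{\mathcal E}\right]
 \le\frac CN\sum_{j\ge1}j^2e^{-cj^2}\le\frac Cn .
\]
The complement of $\mathcal E$ is negligible because $\E\tau_n^2\le C$.
\end{proof}

\subsection{The expected length}

When $r\ne0$, put $u=b^2/a$ and $v=h-u$. These are the squared norms, divided by $N$,
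of the components of $\eps$ parallel and orthogonal to $r$. By
Lemma~\ref{lem:identity} we can fix a constant $c_0>0$ with $\bar b^2/\bar a\ge2c_0$.
Define the invariant set
\[
 \mathcal G=\{W:\ r\ne0,\ h\le2,\ v\le1-c_0\}.
\]
Let $W(e)$ be $W$ with $\eps_N$ replaced by $e$, and put
\[
 \mathcal L=\int_\R\one\{x_N'\beta^*+e\in\hat C,\ W(e)\in\mathcal G\}\,de .
\]
Let $\mathcal L_{\rm out}$ be the part of this integral over $|e|>T/2$.

\begin{lemma}\label{lem:sphere}
We have $\E\mathcal L_{\rm out}\le Ce^{-cT^2}$ and
$\E\mathcal L=\E[\Psi_z(u,v)\one_{\mathcal G}]+O(1/n)$, where
\[
 \Psi_q(u,v)=\frac1{\sqrt{1-v}}\int_{-q}^q
 \exp\left\{\frac{(u+v-1)g^2}{2(1-v)}\right\}dg .
\]
\end{lemma}

\begin{proof}
Given the other entries of $W$, the variable $\eps_N$ has density $\phi$. Therefore
\begin{equation}\label{eq:importance}
 \E\mathcal L=\E\left[\frac{\one\{y_N\in\hat C\}\,\one_{\mathcal G}}{\phi(\eps_N)}\right].
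\end{equation}
Replace $W$ by $OW$, where $O$ is an independent Haar orthogonal matrix, and condition
on $W\in\mathcal G$. The residual and noise vectors become $\sqrt a\,U$ and
$\pm\sqrt u\,U+\sqrt v\,U^\perp$, where $(U,U^\perp)/\sqrt N$ is a uniform orthonormal
pair. By symmetry the sign does not matter. The pair $g=(U_N,U_N^\perp)$ has density
\[
 f_N(g)=\frac{N-2}{2\pi N}\left(1-\frac{\|g\|^2}N\right)_+^{(N-4)/2}.
\]
Treating $\|g\|^4\le N$ and $\|g\|^4>N$ separately gives
\begin{equation}\label{eq:density}
 |f_N(g)-\phi(g_1)\phi(g_2)|\le\frac CN(1+\|g\|^4)\,e^{-(1-4/N)\|g\|^2/2}.
\end{equation}

Given $g$, the vector $(U_1,\dots,U_n)$ is uniform on the sphere of radius
$(N-g_1^2)^{1/2}$. So the event $y_N\in\hat C$ reads
\[
 |g_1|\le q_*,\qquad q_*=Z_n\left(\frac N{n+Z_n^2}\right)^{1/2},
\]
where $Z_n$ is independent of $g$ and is the $k$th smallest absolute coordinate of a
uniform point on the sphere of radius $\sqrt n$ in $\R^n$. Since
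$Z_n^2\le n/(n-k+1)\le C$, the variable $q_*$ is bounded and equals $Z_n+O(1/n)$.

The order statistic $M_n$ of Remark~\ref{rem:split} is distributed as $Z_n$ times an
independent $(\chi_n^2/n)^{1/2}$. A Taylor expansion of the half-normal quantile
function gives $\E M_n^j=z^j+O(1/n)$ for $j=1,2$. The same then holds for $Z_n$, and
\begin{equation}\label{eq:qstar}
 \E q_*=z+O(1/n),\qquad\E(q_*-z)^2=O(1/n).
\end{equation}

The conditional expectation in \eqref{eq:importance} is the average over $q_*$ of
\[
 \sqrt{2\pi}\int_{|g_1|\le q_*}
 \exp\left\{\tfrac12(\sqrt u\,g_1+\sqrt v\,g_2)^2\right\}f_N(g)\,dg .
\]
Here $g_1$ is bounded, $u\le2$ and $v\le1-c_0$. By \eqref{eq:density}, replacing $f_N$
with the Gaussian density changes the integral by $O(1/n)$. Integrating out $g_2$ then
gives exactly $\Psi_{q_*}(u,v)$. By \eqref{eq:qstar}, its average is
$\Psi_z(u,v)+O(1/n)$, uniformly on $\mathcal G$.

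For $\mathcal L_{\rm out}$ the same integral is restricted to
$|\sqrt u\,g_1+\sqrt v\,g_2|>T/2$, which forces $|g_2|\ge T/2-C$. The integrand is at
most $Ce^{-cg_2^2}$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We have $\bar h=1+O(1/n)$. As a function of $(a,b,h)$, the quantity
$\Psi_z(u,v)\one_{\mathcal G}$ is bounded, and it is smooth in a fixed neighborhood of
$(\bar a,\bar b,\bar h)$. Also $\Psi_z(u,1-u)=2z/\sqrt u$. Lemma~\ref{lem:sphere},
\eqref{eq:delta} and \eqref{eq:identity} give
\[
 \E\mathcal L=2z\frac{\sqrt{\bar a}}{\bar b}+O(1/n)=2z\,\E\tau_n+O(1/n).
\]

It remains to compare $\mathcal L$ with $|\hat C_T|$. Outside an event of probability
$O(n^{-10})$, we have $W\in\Omega$, $|t_*|\le T$, and $(a,b,h)$ within $n^{-1/6}$ of
$(\bar a,\bar b,\bar h)$. Moving $y_N$ to any point of the window then changes $r$ and
$\eps$ by at most $2T$ in norm, by Lemma~\ref{lem:homotopy}(a). So $(a,b,h)$ changes by
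$O(n^{-1/6})$, and the matrix stays in $\mathcal G$. Hence
$\E|\hat C_T|\le\E\mathcal L+O(Tn^{-10})$.

Conversely, if $|\eps^0|\le T/2$, the window contains $x_N'\beta^*+e$ for all
$|e|\le T/2$. Thus
\[
 \mathcal L\le|\hat C_T|+\mathcal L_{\rm out}+T\,\one\{|\eps^0|>T/2\}.
\]
The last two terms have expectation $O(1/n)$ because $T\ge\log n$.
\end{proof}

\subsection{Why is the set an interval?}

\citet{Lei19} showed that the set is an interval if, on every piece of the homotopy,
$r_N(t)$ moves faster than each training residual. We have no useful bound on the
number of pieces, so we do not verify this condition piece by piece. Instead we bound
the chance of a crossing in the wrong direction by a multiple of the length of the
piece, and then add the lengths.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $\omega=\log n/\sqrt n$. ``With high probability'' means with probability at least
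$1-Cn^{-c}$. When $W^0\in\Omega$ and $|t|\le T$,
\begin{equation}\label{eq:Qbound}
 Q(t)\le\frac{\|r^0\|+T}{\sqrt{n-k+1}}\le C_2
\end{equation}
for a constant $C_2$. Put $M=2C_2/\bar b$. With high probability
$|\eps^0|\le\sqrt{\log n}$. In that case, given the training data and $x_N$,
\begin{equation}\label{eq:tdensity}
 \text{the density of $t_*$ is at least $c/n$ on $[-M-1,M+1]$.}
\end{equation}

\emph{Step 1: the last residual is nearly linear.} Condition on the training data and
let $F(w_N)=\tilde\theta(W)-\theta^0$. This map is $C/\sqrt N$-Lipschitz, and
$\Sk(F)=S_N-t_*$. If $W,W^0\in\Omega$, then \eqref{eq:jacobian}, \eqref{eq:lip} and
$|r_N|\le|t_*|$ give
\[
 \|F\|+\|\nabla F\|_F\le C(1+|t_*|)/\sqrt N .
\]
Outside an event of probability $O(n^{-10})$ we have $|t_*|\le C\sqrt{\log n}$.
Lemma~\ref{lem:tail}, with $x=10\log n$ and $v=C\sqrt{\log n/n}$, then gives
$|S_N-t_*|\le C\omega$ outside another such event. Combining this with \eqref{eq:S},
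\eqref{eq:small} and Lemma~\ref{lem:identity}, we obtain a constant $C_3$ with
\[
 \PP\{|r_N(t_*)-\bar b\,t_*|>C_3\omega\}=O(n^{-10}).
\]
The function $r_N(t)-\bar bt$ is $C$-Lipschitz. If it exceeds $2C_3\omega$ in absolute
value somewhere in $[-M,M]$, it exceeds $C_3\omega$ on an interval of length $c\omega$.
By \eqref{eq:tdensity}, $t_*$ falls in that interval with conditional probability at
least $c\omega/n$. Therefore, with high probability,
\begin{equation}\label{eq:linear}
 \sup_{|t|\le M}|r_N(t)-\bar bt|\le C\omega .
\end{equation}
By monotonicity of $r_N$ and \eqref{eq:Qbound}, no $t$ with $M\le|t|\le T$ is then
accepted.

\emph{Step 2: the end points.} Let $\rho(t)=(r_1(t),\dots,r_n(t))$. Multiply the first
$n$ rows of $W$ by an independent Haar matrix $O$. This preserves the law of $W$,
leaves $\hat\beta$ and $r_N(\cdot)$ unchanged, and replaces $\rho(t)$ by $O\rho(t)$. We
may therefore condition on $W$ and use the randomness of $O$.

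For $|t|\le M$, the vector $O\{\rho(t)-\rho(0)\}$ is uniform on a sphere of radius at
most $M$. Take a union bound over its coordinates and over a grid in $t$ of mesh $1/n$,
and use the Lipschitz property between grid points. With high probability all
coordinates are $O(\omega)$, and so
\begin{equation}\label{eq:threshold}
 \sup_{|t|\le M}|Q(t)-\hat q|\le C\omega .
\end{equation}
By \eqref{eq:linear} and \eqref{eq:threshold}, a point of the window is accepted if
$|t|\le\hat q/\bar b-C\omega$, and rejected if $|t|\ge\hat q/\bar b+C\omega$.

Next, $\hat q=Z_n\|r^0\|/\sqrt n$, with $Z_n$ distributed as in
Lemma~\ref{lem:sphere}. Hoeffding's inequality for $M_n$ and concentration of
$\chi^2_n$ give $Z_n=z+O(\omega)$ with high probability. Since
$\|r-(r^0,0)\|\le|t_*|$, it follows that $\hat q=z\sqrt{\bar a}+O(\omega)$. By
Lemma~\ref{lem:identity} and \eqref{eq:lip}, $\hat q/\bar b=z\tau_n+O(\omega)$ with
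high probability.

Finally, fix $X$ and apply Lemma~\ref{lem:tail} to $r^0$ as a function of
$(\eps_1,\dots,\eps_n)$. Its Jacobian is a projection of rank $n-\hat s$. With
$v=C\sqrt n$ and $x=\log n$ we get, with high probability,
\[
 1-\frac{\hat s}n=\frac1n\sum_{i=1}^n\eps_ir_i^0+O(\omega)=\bar b+O(\omega).
\]
This proves the claim about the four numbers, once the set is known to be an interval.

\emph{Step 3: there are no gaps.} We treat $[0,M]$, and the negative side is
symmetric. Divide $[0,M]$ into the linear pieces of the path. Say that a
\emph{reversal} occurs if, for some $i\le n$ and some choice of sign, the function
$\pm r_i-r_N$ has both a zero and a positive slope on some closed piece. If there is
no reversal, each of these functions stays negative once it is negative. Then
$\#\{i\le n:|r_i(t)|\ge r_N(t)\}$ is nonincreasing on $[0,M]$. A point is accepted
exactly when this count is at least $n-k+1$, so the accepted points form an interval
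containing $0$.

On $\Omega$ the matrix $I-H$ is a uniformly rotated projection of rank at least $cN$.
Hence, for a constant $c_3>0$, $\PP(1-H_{NN}<c_3)=O(n^{-10})$. Call a piece
\emph{flat} if the slope of $r_N$ on it is less than $c_3$, and let $\Lambda$ be the
total length of the flat pieces. The slope at $t_*$ is $1-H_{NN}$, so
\eqref{eq:tdensity} gives
\begin{equation}\label{eq:flat}
 \E\left[\Lambda\,\one\{|\eps^0|\le\sqrt{\log n}\}\right]=O(n^{-9}).
\end{equation}

Use the rotation $O$ of Step 2 again. With high probability $\|r^0\|\ge M+1$, so
$\|\rho(t)\|\ge1$ on $[0,M]$. Fix a piece $[t_1,t_1+\ell]$, an index $i$ and a sign.
Let $o$ be the $i$th row of $O$, and let $g$ be its projection onto a plane containing
$\rho(t_1)$ and $\rho(t_1+\ell)$. The density of $g$ on the unit disc is at most
$n(1-\|g\|^2)^{(n-4)/2}$.

A zero on the piece requires $|\pm o'\rho(t_1)-r_N(t_1)|\le2\ell$. This confines $g$ to
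a strip of area at most $8\ell$. If the piece is not flat, a positive slope also
requires $|o'\{\rho(t_1+\ell)-\rho(t_1)\}|\ge c_3\ell$, and hence $\|g\|\ge c_3$. Summing
over pieces, indices and signs, the conditional probability of a reversal is at most
\[
 16n^2\left(\Lambda+Me^{-cn}\right).
\]
By \eqref{eq:flat}, with high probability there is no reversal.
\end{proof}

\subsection{Extension to arbitrary designs and convex penalties}
\label{sec:general}

Without rotation invariance we obtain an upper bound on the length. Let
$y_i=\mu(x_i)+\eps_i$, where $\mu$ and the law of $x_i$ are arbitrary. Assume that
$\eps_i$ is independent of $x_i$ and has a symmetric, positive, Lipschitz density $f$.
Define $q$ by $\PP(|\eps_i|\le q)=1-\alpha$.

Replace $\lambda\|\beta\|_1$ by any convex penalty for which the minimum is attained.
Let $d_i=x_i'\hat\beta_N-\mu(x_i)$ and
\[
 R=\frac1N\sum_{i=1}^N\E d_i^2 .
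\]
Absolute residuals may now be tied. We break ties by independent uniform variables, so
that $\PP(y_N\in\hat C)=k/N$.

\begin{theorem}\label{thm:general}
Under these assumptions there are constants $C,n_0$, depending only on $f$ and
$\alpha$, such that for $n\ge n_0$ and $q+1\le T\le n^{1/3}$,
\[
 \E\left|\hat C\cap[\mu(x_N)-T,\ \mu(x_N)+T]\right|\le2q+CT\left(R+\frac1n\right).
\]
\end{theorem}

\begin{remark}
If $f$ is unimodal, $2q$ is the smallest expected length of any set with coverage
$1-\alpha$, even when $\mu$ is known. The bound involves only the fitted values at the
sample points, and it is linear in the squared error $R$. The proof compares $\hat C$
with a density level set, as in \citet{LRW13}, and uses exact coverage to cancel the
first-order term.
\end{remark}

\begin{proof}
Constants now depend on $f$ and $\alpha$. Let $\pi(e)$ be the probability that exactly
one of the statements $\mu(x_N)+e\in\hat C$ and $|e|\le q$ holds. The expected length
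minus $2q$ equals $\int_{q<|e|\le T}\pi-\int_{|e|\le q}\pi$. The coverage identity gives
\[
 \int_{q<|e|\le T}\pi f-\int_{|e|\le q}\pi f\le\frac kN-(1-\alpha)\le\frac1N .
\]
Divide by $f(q)$ and subtract. Since $f$ is symmetric, bounded and Lipschitz, the
expected length minus $2q$ is at most
\begin{equation}\label{eq:np}
 \frac Cn+C\int_{-T}^T\min\left(1,\big||e|-q\big|\right)\pi(e)\,de .
\end{equation}

\emph{Envelopes for the errors.} Put $I=[-q-1,q+1]$. Let $m_i$ be the maximum of
$|d_i|$ as $\eps_N$ ranges over $I$. Let $D_i$ be its maximum as both $\eps_i$ and
$\eps_N$ range over $I$. Note that $D_i$ is independent of $(\eps_i,\eps_N)$.

When $\eps_N\in I$, Lemma~\ref{lem:homotopy}(a) and the Cauchy--Schwarz inequality give
\[
 \sum_im_i^2\le2\|d\|^2+2|I|\int_I\Big\|\frac{\partial d}{\partial\eps_N}\Big\|^2d\eps_N
 \le2\|d\|^2+C .
\]
The left side does not depend on $\eps_N$, so $\sum_i\E m_i^2\le C(NR+1)$.

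For $i\le n$, the error $d_i$ is nondecreasing in $\eps_i$. So, given the other
variables, $m_i\ge D_i$ holds either for all $\eps_i>q+1$ or for all $\eps_i<-q-1$.
Hence $\E D_i^2\le C\E m_i^2$. In the same way $\E D_N^2\le C\E d_N^2$. By
exchangeability,
\begin{equation}\label{eq:envelope}
 \E D_i^2\le C(R+1/n)\qquad(1\le i\le N).
\end{equation}

\emph{Candidates in $I$.} Let $e\in I$ and $\delta=\big||e|-q\big|$. Values
$\delta<n^{-1/2}$ contribute $O(1/n)$ to \eqref{eq:np}, so assume
$\delta\ge n^{-1/2}$. Let $B_\delta$ count the indices $i\le n$ with
\[
 D_i\ge\delta/4\quad\text{and}\quad D_i\ge\min\left(1,\big||\eps_i|-q\big|\right).
\]
By independence, $\E B_\delta\le Cn\,\E[D_1\one\{D_1\ge\delta/4\}]$. Set $\eps_N=e$.
Suppose that the two statements disagree and that $D_N<\delta/2$. There are two cases.

If $|e|=q+\delta$, the candidate is accepted, so at least $n-k+1$ training indices have
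$|r_i|\ge q+\delta/2$. Each of them either has $|\eps_i|>q+\delta/4$ or is counted by
$B_\delta$.

If $|e|=q-\delta$, the candidate is rejected, so at least $k$ training indices have
$|r_i|\le q-\delta/2$. Each of them either has $|\eps_i|<q-\delta/4$ or is counted by
$B_\delta$. When $|\eps_i|>q+1$ this uses monotonicity of $r_i$ in $\eps_i$, which
gives $D_i\ge1+\delta/2$.

In both cases the number of indices of the first kind is binomial, with mean at least
$cn\delta$ below the required count. By Hoeffding's inequality, disagreement forces
$B_\delta\ge cn\delta$ outside an event of probability $e^{-cn\delta^2}$. Thus
\[
 \pi(e)\le\PP(D_N\ge\delta/2)+e^{-cn\delta^2}
 +\frac C\delta\,\E[D_1\one\{D_1\ge\delta/4\}].
\]
Multiply by $\delta$ and integrate. By \eqref{eq:envelope}, the set $I$ contributes at
most $C(R+1/n)$ to \eqref{eq:np}.

\emph{Candidates outside $I$.} Let $q+1<|e|\le T$. If $D_N<1/2$, monotonicity gives
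$|r_N|\ge q+1/2$. Outside an event of probability $e^{-cn}$, acceptance then requires
$cn$ indices with $|d_i|\ge1/4$, and hence $\|d\|\ge c\sqrt n$. Moving $\eps_N$ to $0$
changes $d$ by at most $T\le n^{1/3}$ in norm, so $\sum_im_i^2\ge cn$. Markov's
inequality and \eqref{eq:envelope} give $\pi(e)\le C(R+1/n)$. These candidates
contribute at most $CT(R+1/n)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Under the conditions of Theorem~\ref{thm:main}, the conformal Lasso is efficient even
when a single response moves its own fitted value by a fixed fraction of the change.
What matters is that this fraction, about $\hat s/n$, is nearly the same for most test
points and candidate values. It shrinks the training residuals and the candidate
residual by a common factor, which does not affect their ranks.

The results have three limits. First, the tuning parameter is fixed in advance.
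Lemma~\ref{lem:sphere} uses only that the estimator depends on the data through their
Gram matrix, but Lemma~\ref{lem:identity} would need a new proof for a data-driven
$\lambda$. Second, the $n^{-1/2}$ gap from splitting in Remark~\ref{rem:split} assumes
a lower bound on the slope of the learning curve, which we have not proved for the
Lasso. Third, the $O(1/n)$ comparison relies on Gaussian covariates and noise. For
other designs Theorem~\ref{thm:general} gives only an upper bound. When leverage varies
widely between observations, we expect that variation to enter the length, and its
exact contribution is an open question.

\end{document}
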